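# Sharp Limits on the Discovery of Semi-Markovian Causal Models under Few Violations of Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhalama et al. (2019) proved that three weakenings of Faithfulness identify the equivalence class of a semi-Markovian causal model whenever Faithfulness is exactly true. We ask how much of this guarantee survives when Faithfulness fails for $t$ independence statements. In a search over DAGs on $n$ variables, at most $n\log_2(2t)$ true adjacencies can be lost. We show that no such bound holds once latent confounding is admitted. Every conservative weakening can then be forced, in a linear Gaussian model, to lose one adjacency per violation until only $(1+o(1))\,n\log_{3/2}n$ pairs of variables are spared. This threshold is optimal, including its constant. There is a second sharp threshold at $2n$ spared pairs, below which exponentially many violations are needed.

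## 1 Introduction

Constraint-based causal discovery infers causal structure from conditional independence relations. It usually relies on the Faithfulness assumption, according to which the causal structure accounts for every independence in the distribution (Spirtes et al., 2000). Pathways may cancel and tests may miss weak dependencies, so several weaker assumptions have been proposed (Ramsey et al., 2006; Raskutti and Uhler, 2018).

Zhalama et al. (2019) carried this programme over to semi-Markovian causal models (SMCMs), which allow latent confounding. They showed that V-adjacency-faithfulness, V-adjacency-minimality and NoI-minimality are *conservative*: when Faithfulness holds, each admits exactly the graphs that Faithfulness admits. In this respect SMCMs behave just like directed acyclic graphs (DAGs).

The reason to weaken Faithfulness, however, is that it may fail. One would therefore like a quantitative version of their theorem, to the effect that a few violations can do only limited damage. For DAGs an elementary bound of this kind is available. In this paper we determine how far it extends to SMCMs, for all conservative weakenings at once.

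The closest earlier work is by Harviainen et al. (2026), who count the wrong independence verdicts needed to make a DAG or an undirected graph unidentifiable, and by Faller and Janzing (2026), who study error correction through redundant tests. Both observe that a single verdict can decide an edge of a complete DAG. Teh et al. (2024) compare minimality assumptions for ancestral graphs by logical strength. To our knowledge, the number of violations needed to erase most of a graph in the presence of latent variables has not been determined. The answer turns out to be governed by the cancellative set families of Frankl and Füredi (1984) and Tolhuizen (2000).

Section 2 fixes the terminology. Section 3 gives the bound for DAGs, and Section 4 states the main theorem. Section 5 draws consequences for methods based on Answer Set Programming (ASP), and Section 6 concludes. The theorem is proved in the appendices.

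## 2 Preliminaries

An SMCM over a set $\mathbf V$ of $n$ variables is a graph with directed and bi-directed edges and no directed cycle. Every vertex counts as its own ancestor and descendant. We write $\mathrm{An}(\cdot)$ for ancestors and put $\mathrm{An}^-(x)=\mathrm{An}(x)\setminus\{x\}$. Logarithms without a subscript are binary.

An interior vertex of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *m-connecting* given $Z$ if its colliders lie in $\mathrm{An}(Z)$ and its other interior vertices lie outside $Z$. A set $Z\subseteq\mathbf V\setminus\{x,y\}$ is a *separator* of $\{x,y\}$ if no path between $x$ and $y$ is m-connecting given $Z$.

A path between $x$ and $y$ is *inducing* if all its interior vertices are colliders in $\mathrm{An}(x,y)$. The pair is *virtually adjacent* if there is such a path, or equivalently if it has no separator. We write $e(G)$ for the number of virtual adjacencies of $G$.

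A *statement* is an unordered pair of variables together with a conditioning set. Let $I(G)$ be the set of statements that are separations in $G$, and $I(P)$ the set of those that are independencies in a distribution $P$. The Markov assumption says $I(G)\subseteq I(P)$, and Faithfulness says the converse.

**Definition 1 (conservative assumption).** A condition **AS** on pairs $(G,P)$ is *conservative* if, whenever $P$ is Markov and faithful to some SMCM, the SMCMs satisfying Markov and **AS** with $P$ are exactly those with $I(G)=I(P)$.

Faithfulness is conservative. By the theorem of Zhalama et al. (2019), so are the following.

- **V-adjacency-faithfulness:** no statement in $I(P)$ concerns a pair that is virtually adjacent in $G$.
- **V-adjacency-minimality:** $G$ minimizes $e(G)$ among the SMCMs that are Markov to $P$.
- **NoI-minimality:** $G$ maximizes the number of entailed independencies among these SMCMs. As in the ASP implementation, we take this number to be $|I(G)|$.

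**Definition 2 (violations and lost pairs).** Let $P$ be Markov to the true SMCM $H$. A *violation* is a member of $I(P)\setminus I(H)$. A graph $G$ *loses* a pair that is virtually adjacent in $H$ but not in $G$. All other pairs are *spared*.

If $G$ is Markov to $P$, each separator in $G$ of a lost pair gives a violation. So the number $t$ of violations satisfies

$$t\ \ge\sum_{\{x,y\}\text{ lost}}\#\{\text{separators of }\{x,y\}\text{ in }G\}.\tag{1}$$

In particular, losing $\ell$ pairs takes at least $\ell$ violations.

## 3 Violations of Faithfulness in models without latent variables

The separations of a DAG are redundant enough to give a much better bound. We record it as a baseline.

**Proposition 1.** Suppose there are $t\ge1$ violations. A DAG that is Markov to $P$ loses at most $n\log(2t)$ pairs. If it spares $s$ pairs, then $t\ge2^{\,n-\sqrt{2s}-2}$.

*Proof.* Let $k=\lfloor\log t\rfloor+1$ and fix a topological order of the DAG. Let $W$ be the set of predecessors of $x$ that are not its parents. For $y\in W$, the parents of $x$ together with any subset of $W\setminus\{y\}$ separate $x$ from $y$. If $\{x,y\}$ is lost, (1) gives $|W|\le k$.

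So each vertex loses at most $k$ pairs with its predecessors, which proves the first claim. If $k<n$, it also gives $s\ge\binom{n-k}{2}\ge(n-k-1)^2/2$. In every case $k\ge n-1-\sqrt{2s}$, and $t\ge2^{k-1}$. ∎

Thus polynomially many violations erase only $O(n\log n)$ edges, whichever assumption accompanies Markov.

## 4 Violations of Faithfulness in semi-Markovian causal models

Bi-directed edges can remove this redundancy. Take three variables $1,2,3$ with respective children $x,y,z$. Join each child by bi-directed edges to the two numbered variables that are not its parent. Then $\{1,2\}$ is the only separator of $x$ and $y$. Omitting $1$ opens $x\leftarrow1\leftrightarrow y$, omitting $2$ is similar, and adding $3$ or $z$ opens $x\leftrightarrow3\leftrightarrow y$. Appendix B shows that logarithmically many numbered variables can have this effect on all the remaining pairs simultaneously.

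Fix any conservative assumption **AS**. Let $v(n,\ell)$ be the least number of violations, over all true SMCMs on $n$ variables and all distributions Markov to them, for which some SMCM satisfying Markov and **AS** loses at least $\ell$ pairs.

**Theorem.** Write $\ell=\binom n2-s\ge1$. There is an absolute constant $c$ such that the following hold for large $n$.

**(a)** If $s\ge n(\log_{3/2}n+c\log\log n)$, then $v(n,\ell)=\ell$. If $s\le n(\log_{3/2}n-c\log\log n)$, then $v(n,\ell)>\ell$.

**(b)** If $s=o(n\log n)$, then $v(n,\ell)$ grows faster than every polynomial in $n$.

**(c)** Fix $0<\varepsilon\le1$. If $s\ge(2+\varepsilon)n$, then $v(n,\ell)\le2^{O(n^{6/7})}$. If $s\le(2-\varepsilon)n$, then $v(n,\ell)\ge2^{\Omega(n)}$. More generally, if $s\le dn$ for a fixed $d\ge1$, then $v(n,\ell)\ge2^{\Omega(n^{1/\lfloor d\rfloor})}$.

The lower bounds use only the Markov assumption. The upper bounds are attained by nonsingular Gaussian distributions, and *every* graph admitted by **AS** suffers the loss.

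In (a), the true structure can be a causally sufficient linear model with all edge coefficients nonzero. Fewer than $n^2/2$ violations, among $\binom n22^{n-2}$ statements, then erase all but about $1.71\,n\log n$ of its roughly $n^2/2$ edges. By Proposition 1, the same damage to a DAG search requires $2^{(1-o(1))n}$ violations.

## 5 Consequences for ASP-based Causal Discovery

An ASP-based method receives a set $J$ of statements that tests have judged to be independencies (Hyttinen et al., 2014). This set need not come from any distribution. Suppose the only errors are missed dependencies, so that $J\supseteq I(H)$. The algorithm VadjM of Zhalama et al. (2019) minimizes $e(G)$ subject to $I(G)\subseteq J$. The least number of errors that makes it reject the true graph is

$$\tau(H)=\min\{|I(G)\setminus I(H)|:\ e(G)<e(H)\}.$$

For this algorithm our examples apply to every true graph above the thresholds.

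**Corollary.** For fixed $0<\varepsilon\le1$ and large $n$:

**(a)** Every $H$ with $e(H)>n(\log_{3/2}n+c\log\log n)$ has $\tau(H)\le(\tfrac12+o(1))n^2$. Every $H$ with $e(H)>(2+\varepsilon)n$ has $\tau(H)\le2^{O(n^{6/7})}$.

**(b)** If $s=o(n\log n)$, some $H$ with $e(H)>s$ has superpolynomial $\tau(H)$. Some $H$ with $e(H)>(2-\varepsilon)n$ has $\tau(H)\ge2^{\Omega(n)}$.

*Proof.* (a) Let $G$ be the graph of Lemma 2 below, with $L$ as large as possible. It has $e(G)\le rn$ and $|I(G)|=\binom{n-r}2+\binom r22^{r-2}$, where $2^r=O(n^{1.71})$. For the second claim use the graph of Lemma 3.

(b) Let $\mu(j)$ be the least $|I(G)|$ among SMCMs with $e(G)\le j$. Take a complete DAG as the truth and a distribution Markov and faithful to a minimizer. This shows $\mu(s)\ge v(n,\binom n2-s)$.

Since $\mu(\binom n2)=0$, some $j>s$ satisfies $\mu(j-1)-\mu(j)\ge\mu(s)/n^2>0$. A minimizer $H$ for $\mu(j)$ then has $e(H)=j$ and $\tau(H)\ge\mu(s)/n^2$. Apply parts (b) and (c) of the Theorem. ∎

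This separates the two minimality assumptions even at bounded degree. Let $H$ consist of $n/6$ disjoint complete DAGs on six vertices. Then $e(H)=2.5n$, so $2^{O(n^{6/7})}$ errors suffice to defeat V-adjacency-minimality.

NoI-minimality withstands any number of errors below $2^{n-6}$, by an argument that Harviainen et al. (2026) use for DAGs. Suppose $|I(G)|>|I(H)|$. If $G$ has an edge between two cliques, it lacks $2^{n-2}$ statements of $I(H)$, so it has more than that many outside $I(H)$. Otherwise it separates a pair within some clique, and varying the separator outside that clique gives $2^{n-6}$ statements outside $I(H)$.

## 6 Conclusion

Conservativeness carries over from DAGs to SMCMs, but the stability expressed by Proposition 1 does not, and no other choice of conservative assumption can restore it. We have located the point, $n\log_{3/2}n$ spared pairs, at which erasing adjacencies must begin to cost more than one violation each. We have also located the point, $2n$ spared pairs, at which the cost becomes exponential.

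These are worst-case counts of statements. Our distributions are finely tuned, and we make no claim about how often such patterns occur in data. One quantitative gap also remains. For $s=dn$ with fixed $d>2$, we have placed $\log v(n,\ell)$ between orders $n^{1/\lfloor d\rfloor}$ and $n^{6/7}$, and we do not know the exact exponent.

# Appendices

Appendix A collects known facts. Appendix B contains the constructions. Appendix C proves the lower bounds and assembles the Theorem.

## A Facts about Ancestral Graphs

A *maximal ancestral graph* (MAG) is an SMCM with three further properties. Each pair has at most one edge, an edge between $x$ and an ancestor $y$ of $x$ is always $y\to x$, and every non-adjacent pair has a separator.

- **F1.** Every SMCM has the same separations as some MAG (Richardson and Spirtes, 2002; Zhalama et al., 2019, Appendix B).
- **F2.** A pair joined by an inducing path has no separator. Any other pair $\{x,y\}$ is separated by $\mathrm{An}(x,y)\setminus\{x,y\}$ (Verma, 1993; Richardson and Spirtes, 2002, Theorem 4.2).
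- **F3.** A path that m-connects $x$ and $y$ given $Z$ lies in $\mathrm{An}(\{x,y\}\cup Z)$. Indeed, directed edges of the path lead from any non-collider to a collider or an endpoint.
- **F4.** If $Z$ is a separator of both $\{x,y\}$ and $\{x,z\}$, where $y\ne z$, then $Z\cup\{z\}$ is a separator of $\{x,y\}$. This is weak union for m-separation (Sadeghi and Lauritzen, 2014).
- **F5.** For every SMCM $G$ there is a nonsingular Gaussian $P$ with $I(P)=I(G)$ (F1 and Richardson and Spirtes, 2002, Section 7).

## B SMCMs with Few Independencies

The first lemma and its proof are due to Tolhuizen (2000).

**Lemma 1.** A set $R$ of size $r=3m$ has a family of at least $(3/2)^r/(4(r+1))$ subsets of size $m$ such that $F'\triangle F''\not\subseteq F$ for all members $F,F',F''$ with $F'\ne F''$.

*Proof.* Assign independent uniform vectors of $\mathbb F_2^m$ to the elements of $R$. A given $m$-set receives a basis with probability $\prod_{i=1}^m(1-2^{-i})>1/4$. Fix an assignment with at least $\binom rm/4$ bases, and keep those bases whose sum takes the most frequent value. Since $\binom{3m}m\ge(27/4)^m/(r+1)$ and there are $2^m$ possible sums, enough sets are kept. The vectors of $F'\triangle F''$ sum to zero, so they cannot lie within a basis. ∎

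Let $r$ be the least multiple of 3 for which the bound in Lemma 1 is at least $n$. Then $r=\log_{3/2}n+O(\log\log n)$. Split $\mathbf V$ into a set $R$ of size $r$ and its complement $O$, and assign distinct members $F_x$ of the family to the vertices $x\in O$.

Order $\mathbf V$ with $R$ first. Let $H^*$ be the DAG in which $R$ has no internal edges and each vertex of $O$ has all its predecessors as parents.

**Lemma 2.** For every set $L$ of pairs within $O$ there is an SMCM $G_L$ with

$$I(G_L)=I(H^*)\cup\{(\{x,y\},F_x\cup F_y):\{x,y\}\in L\}.$$

Any nonsingular Gaussian $P$ with $I(P)=I(G_L)$ is generated by a linear model on $H^*$ with all edge coefficients nonzero.

*Proof.* For $h\in R$ and $x\in O$, put $h\to x$ if $h\in F_x$, and $h\leftrightarrow x$ otherwise. Put $x\leftrightarrow y$ for every pair within $O$ that is not in $L$.

In both $G_L$ and $H^*$, every vertex of $O$ is a collider between any two vertices of $R$. With F3, this shows that in both graphs a pair within $R$ is separated exactly by the conditioning sets contained in $R$. The only other non-adjacent pairs of $G_L$ are those in $L$.

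Let $\{x,y\}\in L$. By F3, a path that is m-connecting given $F_x\cup F_y$ would have the form $x,h,y$ with $h\in F_x\cup F_y$. But then $h$ is a non-collider in the conditioning set. So $F_x\cup F_y$ is a separator.

Now let $Z$ be any separator. It contains $F_x\cup F_y$, because of the paths just considered. Each other $h\in R$ is a collider on $x\leftrightarrow h\leftrightarrow y$, so it has no descendant in $Z$. Hence $Z\cap R=F_x\cup F_y$, and any $z\in Z\cap O$ has $F_z\subseteq F_x\cup F_y$.

Suppose such a $z$ exists. Lemma 1 provides $h\in(F_y\triangle F_z)\setminus F_x$. Since $F_z\setminus F_y\subseteq F_x$, we have $h\in F_y\setminus(F_x\cup F_z)$. Symmetrically, there is $h'\in F_x\setminus(F_y\cup F_z)$. The path

$$x\leftrightarrow h\leftrightarrow z\leftrightarrow h'\leftrightarrow y$$

is m-connecting given $Z$, a contradiction. Thus $Z=F_x\cup F_y$.

For the last assertion, the variables of $R$ are mutually independent under $P$. Regress each $x\in O$ on its predecessors. The coefficient of $y$ vanishes only if $x$ and $y$ are independent given the other predecessors. This fails for $y\in R$, as the pair is adjacent in $G_L$. It fails for $y\in O$, as the conditioning set contains $R$ while $|F_x\cup F_y|\le2r/3$. ∎

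**Lemma 3.** There is an SMCM $G$ with $e(G)\le2n+O(n^{6/7})$ and $|I(G)|\le2^{O(n^{6/7})}$.

*Proof.* Take a prime $p$ with $n^{1/7}\le p\le2n^{1/7}$. For $i\in\mathbb F_p$ let $u_i=(1,i,i^2)$ and $a_i=(0,0,i)$. Use as vertices the $p^3$ points of $\mathbb F_p^3$ and the $p^3$ affine lines whose direction is some $u_i$. Divide the remaining vertices as evenly as possible into blocks $O_i$, $i\in\mathbb F_p$, and choose a *head* $c_i$ in each. The edges are:

1. a bi-directed edge between each line and each of its points;
2. a directed edge into $c_i$ from each line of direction $u_i$ and from each point other than $a_i$;
3. $c_i\to x$ for each $x\in O_i\setminus\{c_i\}$;
4. $a_i\leftrightarrow x$ for each $x\in O_i$.

We claim that a non-head $x\in O_i$ is virtually adjacent only to $c_i$ and $a_i$. An inducing path from $x$ to any other vertex $y$ must begin with $x\leftrightarrow a_i$. As $a_i\notin\mathrm{An}(x)$, it is an ancestor of $y$, so $y\in O_j$ with $j\ne i$.

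The path lies in $\mathrm{An}(x,y)$, which consists of $x,y,c_i,c_j$, the points, and the lines of directions $u_i$ and $u_j$. Since $y$ has no child in this set, every edge of the path is bi-directed.

Label each point and line in this set by the coset of $\mathrm{span}(u_i,u_j)$ that contains it. Label the members of $O_i$ and $O_j$ like $a_i$ and $a_j$ respectively. Bi-directed edges preserve labels, so $(0,0,i-j)\in\mathrm{span}(u_i,u_j)$. This is impossible, because only the zero vector in that span has its first two coordinates zero. The claim follows, and it gives $e(G)\le2n+\binom{2p^3+p}2$.

Next suppose $Z$ meets three blocks. Let $T$ consist of all points and all lines of the three corresponding directions. Then $T\subseteq\mathrm{An}(Z)$. The three directions span $\mathbb F_p^3$ by the Vandermonde determinant, so $T$ is connected through bi-directed edges. Every vertex outside $T$ has a bi-directed edge to a point. Hence any two vertices outside $Z$ are joined by a bi-directed path with interior in $T$, and this path is m-connecting given $Z$.

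Every separator therefore meets at most two blocks, and $|I(G)|\le n^2p^2\,2^{2p^3+2\lceil n/p\rceil}$. ∎

## C Lower Bounds for Conservative Weakenings

Fix a MAG, an integer $k\ge1$, and a set $L$ of pairs, each of which has at least one and fewer than $2^k$ separators. Suppose that at most $s$ pairs lie outside $L$. For a vertex $x$ define:

- $N(x)$, the set of $y\ne x$ with $\{x,y\}\notin L$, which includes every vertex adjacent to $x$;
- $S(x)$, the set of vertices adjacent to $x$ that are not ancestors of $x$;
- $U(x)$, the set of vertices with no ancestor in $S(x)$.

The set $U(x)$ is closed under taking ancestors and contains $\mathrm{An}(x)$.

**Lemma 4.** At most $k$ members of $U(x)$ lie outside $N(x)\cup\{x\}$.

*Proof.* Let $W$ be the set of these members, and take $y\in W$. Let $Z$ consist of the parents of $x$ and any subset of $W\setminus\{y\}$. By F3, a path m-connecting $x$ and $y$ given $Z$ lies in $U(x)$. Its second vertex is thus outside $S(x)$, so it is a parent of $x$ and a non-collider in $Z$, which is impossible. Hence $\{x,y\}\in L$ has at least $2^{|W|-1}$ separators, and $|W|\le k$. ∎

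We now extract a set system from the graph. Let $D,Q\ge1$ be parameters and put $K=D+k+1$.

Call $x$ *light* if $|N(x)|\le D$. At most $2s/D$ vertices are not light. By Lemma 4, a light $x$ has $|U(x)\cup N(x)|\le K$, and so has at most $K$ ancestors. Call a vertex a *hub* if it has more than $Q$ light descendants. By double counting there are at most $nK/Q$ hubs.

Let $X$ be the set of light non-hubs. The *charge* of $x\in X$ is the number of members of $N(x)$ that are hubs or ancestors of $x$. No pair is charged at both ends, since its ends would then be ancestors of each other. So the charges sum to at most $s$. For an integer $b\ge1$, let $X_b$ be the set of members of $X$ with charge at most $b$. Then

$$s\ \ge\ (b+1)\Big(n-\frac{2s}D-\frac{nK}Q-|X_b|\Big).\tag{2}$$

For $x\in X$, let $A_x$ be the set of hubs in $\mathrm{An}^-(x)$, and let $B_x$ be the set of hubs in $N(x)\setminus\mathrm{An}(x)$. These sets are disjoint. For $x\in X_b$,

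$$|A_x|+|B_x|\le b+k,\qquad\text{and}\qquad|B_x|\le b-1\ \text{ if }A_x\ne\emptyset.\tag{3}$$

The first inequality follows from Lemma 4. For the second, $x$ has a parent, which contributes to its charge but is not in $B_x$.

Finally, let $E(x)$ be the set of light vertices that lie in $U(x)\cup N(x)$ or descend from a non-hub in $N(x)$. Then $x\in E(x)$ and $|E(x)|\le K+DQ$. A vertex $y\in X\setminus E(x)$ has an ancestor in $S(x)$, and all its ancestors in $N(x)$ are hubs. Therefore

$$y\in X\setminus E(x)\ \Longrightarrow\ \{x,y\}\in L,\quad y\notin\mathrm{An}(x),\quad A_y\cap B_x\ne\emptyset.\tag{4}$$

The next lemma adapts the standard random-order proof of the set-pair inequality of Bollobás (1965).

**Lemma 5.** $|X_b|\le(K+DQ)\sum_{i<b}\binom{b+k}i$.

*Proof.* Order the hubs uniformly at random. Call $x\in X_b$ *good* if all of $A_x$ precedes all of $B_x$. This has probability $1/\binom{|A_x|+|B_x|}{|B_x|}$, which by (3) is at least the reciprocal of the sum in the statement.

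Given an order with a good vertex, choose a good $x$ for which the first member of $B_x$ comes latest, counting an empty $B_x$ as latest of all. Every good $y$ has $A_y\cap B_x=\emptyset$, so $y\in E(x)$ by (4). Thus at most $K+DQ$ vertices are good. Take expectations. ∎

When separators are unique, the set system must satisfy a stronger condition. This is the source of the base $3/2$.

**Lemma 6.** If $k=1$, then $|X_b|\le2(K+DQ)(3/2)^{b+1}$.

*Proof.* By F2, the only separator of $\{u,w\}\in L$ is $\mathrm{An}(u,w)\setminus\{u,w\}$.

**Claim 1.** Let $\{u,w\}\in L$ with $w\notin\mathrm{An}(u)$. Suppose $a\in\mathrm{An}(u,w)\setminus\{u,w\}$ has $u$ as its only child in $\mathrm{An}(u,w)$. Then a bi-directed path within $\mathrm{An}(u,w)$ joins $a$ to $w$.

Some path m-connects $u$ and $w$ given $\mathrm{An}(u,w)\setminus\{u,w,a\}$. By F3 it lies in $\mathrm{An}(u,w)$, so every interior vertex other than $a$ is a collider. The path is not inducing, so $a$ occurs on it as a non-collider. One of its edges is then directed out of $a$. That edge must be $a\to u$, and the other edge at $a$ has an arrowhead at $a$. Since $w$ has no child in $\mathrm{An}(u,w)$, the last edge has an arrowhead at $w$. The section from $a$ to $w$ is therefore bi-directed, which proves Claim 1.

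Join distinct $x,y\in X_b$ whenever $y\in E(x)$ or $x\in E(y)$. This graph has average degree at most $2(K+DQ-1)$. By Turán's theorem it has an independent set $Y$ with $|Y|\ge|X_b|/(2(K+DQ))$. The conclusions of (4) hold for all distinct $x,y\in Y$, in both orders.

**Claim 2.** For each $x\in Y$, the sets $A_y\cap B_x$, $y\in Y$, are pairwise distinct.

The set is empty exactly when $y=x$, so take $y\ne x$. By (4), both $\mathrm{An}^-(x)\setminus\mathrm{An}(y)$ and $\mathrm{An}^-(y)\setminus\mathrm{An}(x)$ are nonempty. Choose $a$ in the first and $g$ in the second, each with no proper descendant in its own set. Within $\mathrm{An}(x,y)$, the only child of $a$ is $x$, and the only child of $g$ is $y$. Claim 1 gives bi-directed paths from $a$ to $y$ and from $g$ to $x$.

Suppose $\{x,g\}\in L$. Since $\mathrm{An}(x,g)\subseteq\mathrm{An}(x,y)$, Claim 1 applies to this pair too, and gives a bi-directed path from $a$ to $g$. The three paths together contain a bi-directed path from $x$ to $y$ within $\mathrm{An}(x,y)$. That path is inducing, contrary to $\{x,y\}\in L$.

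So $g\in N(x)$. As $y\notin E(x)$, the vertex $g$ is a hub, and hence $g\in A_y\cap B_x$. Every member of $\mathrm{An}^-(y)\setminus\mathrm{An}(x)$ is an ancestor of some such $g$. The separator of $\{x,y\}$ is consequently

$$\mathrm{An}^-(x)\cup\mathrm{An}^-(y)=\mathrm{An}^-(x)\cup\mathrm{An}(A_y\cap B_x).$$

If another $z\in Y$ had $A_z\cap B_x=A_y\cap B_x$, the same set would separate $x$ from both $y$ and $z$. By F4, $\{x,y\}$ would have a second separator. This proves Claim 2.

We finish with a weighted version of the averaging argument of Frankl and Füredi (1984), which does not depend on the size of the ground set. Form $T$ by taking each hub independently with probability $2/3$, and let $Y_T=\{y\in Y:A_y\subseteq T\}$. Claim 2 gives $|Y_T|\le2^{|B_x\cap T|}$ for every $x\in Y$. Hence

$$\sum_{x\in Y_T}2^{-|B_x\cap T|}\le1.$$

Take expectations. In the term for $x$, each member of $A_x$ contributes a factor $\frac23$, and each member of $B_x$ contributes $\frac13+\frac23\cdot\frac12=\frac23$. So $\sum_{x\in Y}(2/3)^{|A_x|+|B_x|}\le1$, and (3) yields $|Y|\le(3/2)^{b+1}$. ∎

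**Proof of the Theorem.**

*Upper bounds.* If $s\ge rn$, then $\ell\le\binom{n-r}2$, so we can apply Lemma 2 with $|L|=\ell$. Let $H^*$ be the truth, and by F5 choose $P$ with $I(P)=I(G_L)$. There are exactly $\ell$ violations. As **AS** is conservative, it admits precisely the graphs with the separations of $G_L$, and each of these loses exactly $L$. With (1), this gives $v(n,\ell)=\ell$.

For the upper bound in (c), argue in the same way with the graph of Lemma 3 and a complete DAG as the truth.

*Lower bounds.* Suppose a Markov graph loses at least $\ell$ pairs with $t$ violations. Replace it by a MAG using F1, and let $L$ be the set of lost pairs. By (1), the setting of this appendix applies whenever $2^k>t$. If $t=\ell$, it applies with $k=1$.

(a) Suppose $t=\ell$ and $s\le n\log_{3/2}n$. Take

$$k=1,\qquad D=\log^2n,\qquad Q=\log^3n,\qquad b=\lfloor\log_{3/2}(n/\log^6n)\rfloor.$$

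Using Lemma 6, each of the three subtracted terms in (2) is $O(n/\log n)$. Hence $s\ge n(\log_{3/2}n-O(\log\log n))$.

(b) Suppose $t\le n^C$ for a constant $C>0$, and $s\le n\log n$. Keep $D$ and $Q$, and take $k=\lfloor C\log n\rfloor+1$ and $b=\lceil\delta\log n\rceil$. For a small enough constant $\delta>0$ depending on $C$,

$$\sum_{i<b}\binom{b+k}i\le\Big(\frac{3(b+k)}b\Big)^b=n^{\delta\log(3+3C/\delta)+o(1)}\le\sqrt n.$$

Lemma 5 gives $|X_b|=o(n)$, and (2) gives $s\ge(\delta-o(1))\,n\log n$.

(c) Suppose $s\le dn$. Take

$$k=\lfloor\log t\rfloor+1,\qquad b=\lfloor d\rfloor,\qquad \eta=1-\frac d{b+1}>0,\qquad D=\frac{8d}\eta,\qquad Q=\frac{4K}\eta.$$

Then (2) forces $|X_b|\ge\eta n/2$, while Lemma 5 gives $|X_b|=O(k^b)$ with a constant depending only on $d$. So $k=\Omega(n^{1/b})$, and $t\ge2^{k-1}$. For $d=2-\varepsilon$ we have $b=1$. ∎
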